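\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tcut}{$t$-\textsc{Cut}}

\title{Optimal Boosting of Density Matrices\\ with Tempered Exponential Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix multiplicative weights, the matrix form of \textsc{AdaBoost}, is obtained by projecting with the von Neumann relative entropy. On $n\times n$ density matrices and at accuracy $\eps$, it takes $O(\eps^{-2}\ln n)$ rounds to boost matrix-valued weak hypotheses, to learn a quantum state online, or to minimize a Lipschitz convex function. This was known to be optimal only for $\eps$ well above $n^{-1/2}$. We determine the optimal number of rounds of deterministic algorithms for all three problems, for every $n\ge2$ and every $\eps$ below an absolute constant. Up to absolute constants, it is $\min\{n,1/\eps\}^2\ln(n\eps+1/(n\eps))$. The factor $\ln n$ is thus necessary down to $\eps=n^{-1+\delta}$, for any fixed $\delta>0$, and it disappears at $\eps=1/n$. Our algorithm, \tcut, averages matrix versions of the tempered weights of Nock, Amid and Warmuth over a Gaussian measure that grows by rank-one steps, at a temperature tuned to $n\eps$. Our lower bound also shows that on the trace-norm ball, deterministic oracle complexity exceeds the fat-shattering dimension by an unbounded factor.
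\end{abstract}

\section{Introduction}

\textsc{AdaBoost} \cite{FS} can be read as a sequence of relative entropy projections of a probability vector \cite{KW}. Replace the vector by a density matrix and the entropy by von Neumann's, and the result is matrix multiplicative weights (MMW). This one update boosts matrix-valued hypotheses \cite{TRW}, solves semidefinite programs \cite{AK}, minimizes nonsmooth convex functions of a density matrix \cite{BN} and learns quantum states online \cite{ACHKN}. In each case its guarantee is $O(\eps^{-2}\ln n)$ rounds.

Is that the right number? Diagonal instances show that it is when $\eps$ is well above $n^{-1/2}$. They have only $n$ parameters, and below $n^{-1/2}$ they stop matching the guarantee. A density matrix has about $n^2$ parameters, so cutting planes do not overtake MMW until $\eps\approx1/n$. For the whole range in between, it has been open whether the logarithm is needed. There was reason to think that it is not, since results on the matrix Spencer problem remove it from the corresponding non-adaptive question \cite{BJM}.

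\textbf{In this paper}, we show that the answer for boosting, online learning and optimization alike is
\begin{equation}\label{eq:rate}
T(n,\eps):=\min\{n,1/\eps\}^2\cdot\ln\Big(n\eps+\frac1{n\eps}\Big),
\end{equation}
up to absolute constants (Theorem \ref{th:main}). The algorithm starts from an idea of Nock, Amid and Warmuth \cite{NAW}: normalize the $(2-t)$-th power of the weights, so that the exponential update becomes a tempered exponential one, and treat the temperature $t$ as a parameter. At the right temperature, a matrix whose mass is spread over $r$ directions costs $\ln(n/r)$ instead of $\ln n$. Matrices concentrated on fewer directions involve only $O(rn)$ parameters, which a center of gravity method can afford. The difficulty is that those directions are unknown and rotate as the algorithm runs. We find them one at a time, and a single potential pays both for them and for the rounds.

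\textbf{For the lower bound}, we build an adversary that works in phases. Each phase lasts about $\eps^{-2}$ rounds and at most doubles the largest eigenvalue of the hidden state. A state spread over $d$ directions can be perturbed in about $d^2$ independent ways, so the adversary can go on until $d$ approaches $1/\eps$. A diagonal adversary would have to stop at $d\approx1/\eps^2$.

Proofs of the theorems are in the Appendix, after a primer listing the published facts they use.

\section{Related work}

For probability vectors, Klein and Young \cite{KY} proved an $\Omega(\eps^{-2}\ln n)$ lower bound for large $\eps$, and Nie et al.\ \cite{NWVZ} asked how far it extends. Gr{\o}nlund, Larsen and Mathiasen \cite{GLM} showed that $\Theta(\eps^{-2}\ln(n\eps^2))$ hypotheses are necessary and sufficient in the final vote when $n\eps^2$ is large. For quantum states, the matching lower bound of \cite{Aa} requires $\eps$ to be at least a small negative power of $n$. Hopkins, Raghavendra and Shetty \cite{HRS} tied the regime of small $\eps$ to matrix discrepancy. In optimization, recent work bounds oracle complexity by the sequential fat-shattering dimension and settles the $\ell_p/\ell_q$ geometries up to logarithms \cite{BGMM,MG}. Those bounds do not resolve logarithmic factors, which are the issue here. Table \ref{tab} compares our result with the best bounds we know of.

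\begin{table}[t]
\centering
\begin{tabular}{llll}\toprule
accuracy & earlier upper bound & earlier lower bound & this paper\\\midrule
$\eps\ge n^{-1/2+\delta}$ & $\eps^{-2}\ln n$ & $\eps^{-2}\ln n$ & $\eps^{-2}\ln n$\\
$1/n\le\eps\le n^{-1/2}$ & $\eps^{-2}\ln n$ & $\eps^{-2}$ & $\eps^{-2}\ln(2n\eps)$\\
$\eps\le1/n$ & $n^2\ln(1/\eps)$ & $n^2\ln(2/(n\eps))$ & $n^2\ln(2/(n\eps))$\\\bottomrule
\end{tabular}
\caption{Order of the number of rounds. The earlier lower bounds in the last two rows are those obtainable from standard tools \cite{FLM,NY}. We prove them along the way.}\label{tab}
\end{table}

Our proofs borrow from several places. Tempered exponential measures were introduced in \cite{ANW} and brought to boosting, for vectors, in \cite{NAW}. Squared $p$-norms are classical regularizers, for vectors \cite{GLS} and for matrices \cite{KST}. Pesenti and Vladu \cite{PV} tune the exponent of a power regularizer to get Spencer-type discrepancy bounds. Theorem \ref{th:cut} is a robust form of Gr\"unbaum's inequality \cite{Gr}, on which the center of gravity method rests \cite{NY}. Our rank-one steps are in the spirit of Shor's space dilations \cite{Sh} and of the barrier method of \cite{BSS}. The reduction to feasible queries follows \cite{CO}, and the resisting oracles follow \cite{NY}. What is new is the potential of Section \ref{sec:alg} and the repeatable shattering step of Section \ref{sec:lb}.

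\section{Definitions}

Throughout, $n\ge2$ and $\Sy^n$ is the space of real symmetric $n\times n$ matrices, with $\ip AB:=\Tr AB$. The Schatten norm $\|A\|_p$ is the $\ell_p$ norm of the eigenvalues of $A$. The set of density matrices, or \emph{states}, is $\Delta_n:=\{\rho\succeq0:\Tr\rho=1\}$. Following \cite{NAW}, for $t\in[0,1)$ we put $t^*:=1/(2-t)$ and $\exp_t(z):=[1+(1-t)z]_+^{1/(1-t)}$, where $[z]_+:=\max\{0,z\}$. Scalar functions act on a matrix through its eigenvalues.

\begin{definition}
The matrix co-simplex is $\tilde\Delta_n:=\{Q\succeq0:\Tr Q^{2-t}=1\}$.
\end{definition}

We study three problems.
\begin{itemize}
\item[(\textbf B)] \emph{Matrix boosting.} The booster submits states $\rho_j$. A weak learner returns $U_j\in\Sy^n$ with $\|U_j\|_\infty\le1$ and edge $\ip{U_j}{\rho_j}\ge\eps$. The booster must output a positive definite convex combination of the $U_j$. We count calls. With diagonal $U_j$, this is ordinary boosting to zero training error on $n$ examples.
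\item[(\textbf L)] \emph{Online learning of a state} \cite{ACHKN}. A state $\rho$ is hidden. In each round the learner names a state $\rho_j$. It then receives a measurement $0\preceq E_j\preceq I$ and a number $b_j$ with $|b_j-\ip{E_j}\rho|\le\eps/3$. We count mistakes, which are the rounds with $|\ip{E_j}{\rho_j-\rho}|>\eps$.
\item[(\textbf O)] \emph{Convex optimization.} A convex function $f:\Sy^n\to\R$ is $1$-Lipschitz for $\|\cdot\|_1$. An oracle returns its value and some subgradient at any queried matrix. The algorithm must output a state $\hat\rho$ with $f(\hat\rho)\le\min_{\Delta_n}f+\eps$. We count queries.
\end{itemize}
Let $N_B(n,\eps)$, $N_L(n,\eps)$ and $N_O(n,\eps)$ be the least worst-case counts of deterministic algorithms. Computation is not charged. All three upper bounds come from one game.

\begin{definition}
In round $j$ of the cutting game with margin $\gamma$, a player proposes $X_j\in\Sy^n$ and receives $U_j\in\Sy^n$ with $\|U_j\|_\infty\le1$. The game lasts $J$ rounds if some $\rho\in\Delta_n$ is consistent with them, meaning that $\ip{U_j}{\rho-X_j}\ge\gamma$ for all $j\le J$.
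\end{definition}

We record round $j$ by the hinge loss $\ell_j(X):=[1-\ip{U_j}{X-X_j}/\gamma]_+$, which vanishes at consistent states.

\section{Cutting at an average of tempered projections}

Fix $t\in[0,1)$, a scale $\kappa>0$, and a convex Lipschitz function $G\ge0$ on $\Sy^n$, which will be the sum of the past hinge losses. The \emph{tempered projection} of $Y\in\Sy^n$ is $Y+A(Y)$, where $A(Y)$ is the unique minimizer in
\begin{equation}\label{eq:g}
g(Y):=\min_{A\succeq0}\;R(A)+G(Y+A),\qquad R(A):=\frac{\|A\|_{2-t}^2}{2\kappa}.
\end{equation}
We also allow $\kappa=0$, which means that $A$ is forced to be $0$, so that $g=G$.

The correction $A(Y)$ is a multiple of a tempered exponential measure. Indeed, it maximizes $\ip HA-R(A)$ over $A\succeq0$ for some $H\in-\partial G(Y+A(Y))$. When $G=\sum_j\ell_j$, this $H$ is a nonnegative combination of the $U_j$. By the equality case of H\"older's inequality, $A(Y)$ is zero or a positive multiple of
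\[
Q=\frac{\exp_t(H-I/(1-t))}{\|\exp_t(H-I/(1-t))\|_{2-t}}\in\tilde\Delta_n .
\]
This is the matrix analogue of the weights in \cite[Theorem 1]{NAW}, and its eigenvalues can switch off and on in the same way.

Now let $\mu$ be a \emph{log-concave measure} on $\Sy^n$. By this we mean a positive multiple of an affine image of a log-concave probability density; point masses are allowed. The \emph{center} of $(\mu,G)$ is
\begin{equation}\label{eq:center}
\bar X:=\frac{\int(Y+A(Y))\,e^{-g(Y)}\mu(dY)}{\int e^{-g(Y)}\mu(dY)}.
\end{equation}

\begin{theorem}\label{th:cut}
Suppose that $\gamma^2\ge100\,\kappa\,n^{2-2t^*}/(1-t)$ and $\|U\|_\infty\le1$. Adding the loss $[1-\ip U{X-\bar X}/\gamma]_+$ to $G(X)$ multiplies $\int e^{-g}d\mu$ by at most $e^{-1/4}$.
\end{theorem}
(Proof in Appendix, Section \ref{pf:cut}.) When $\mu$ is a point mass, this is the usual progress of a regularized projection. When $\kappa=0$, it is the progress of the center of gravity method. In general the tempered projection is nonlinear and need not have a log-concave law, so Gr\"unbaum's inequality cannot be applied to it directly.

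\section{Tempered boosting for density matrices}\label{sec:alg}

\paragraph{Measures and potential} Fix an integer $1\le r\le n$ and set
\[
\lambda:=rn,\qquad\beta:=16n/\lambda^2,\qquad\kappa:=\beta\,r^{2t^*-1}.
\]
For $W\succeq I$, define a quadratic polynomial in $\Theta\in\Sy^n$ by
\begin{equation}\label{eq:Lambda}
\Lambda_W(\Theta):=8n\Big(\big\|I-W^{1/2}(I-\Theta/\lambda)W^{1/2}\big\|_2^2-\|\Theta/\lambda\|_2^2\Big).
\end{equation}
Its quadratic part is $(\beta/2)(\Tr W\Theta W\Theta-\Tr\Theta^2)\ge0$. Hence there is an unnormalized, possibly degenerate Gaussian measure $\mu_W$ with $\int e^{\ip\Theta Y}\mu_W(dY)=e^{\Lambda_W(\Theta)}$. In an eigenbasis of $W$, it randomizes only the rows and columns where $W$ differs from $I$. In particular $\mu_I$ is the unit mass at $0$. With $C_W:=\lambda(I-W^{-1}/2)$, the potential is
\begin{equation}\label{eq:Psi}
\Psi:=\min_{Z\succeq0}\;\ip{C_W}Z+\Phi(Z),\qquad\Phi(Z):=-\ln\int e^{-g(Z+Y)}\mu_W(dY).
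\end{equation}
The function $\Phi$ is finite and bounded below, and it is convex by Pr\'ekopa's theorem. Since $C_W\succeq(\lambda/2)I$, the minimum is attained. By the optimality conditions, each minimizer $Z$ has a \emph{multiplier} $\Theta$ such that
\begin{equation}\label{eq:kkt}
-\Theta\in\partial\Phi(Z),\qquad\Theta\preceq C_W,\qquad\ip{C_W-\Theta}Z=0 .
\end{equation}
If $Z\ne0$, the last condition makes $C_W-\Theta$ singular.

\begin{algorithm}[t]
\caption{\tcut$(n,\gamma,t,r)$}\label{alg}
\begin{algorithmic}
\STATE Step 1: $W\leftarrow I$, $G\leftarrow0$;
\STATE Step 2: for $j=1,2,\dots$, as long as some state is consistent
\STATE\hspace{0.6cm} Step 2.1: while $0$ is not a minimizer in \eqref{eq:Psi}, \emph{stretch}:
\STATE\hspace{1.6cm} take a minimizer $Z$ and a multiplier $\Theta$ as in \eqref{eq:kkt};
\STATE\hspace{1.6cm} take a unit vector $u$ in the kernel of $W^{1/2}(C_W-\Theta)W^{1/2}$;
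\STATE\hspace{1.6cm} $W\leftarrow W^{1/2}(I+uu^\top)W^{1/2}$;
\STATE\hspace{0.6cm} Step 2.2: propose the center $X_j$ of $(\mu_W,G)$, given by \eqref{eq:center};
\STATE\hspace{0.6cm} Step 2.3: receive $U_j$ and set $G\leftarrow G+\ell_j$.
\end{algorithmic}
\end{algorithm}

\paragraph{The algorithm and its convergence} The shift $Z$ in \eqref{eq:Psi} reaches any state at a price of at most $\lambda$, which keeps $\Psi$ small. When that price is worth paying in some direction, Algorithm \ref{alg} stretches $W$ there. This widens the Gaussian measure and raises the price.

\begin{theorem}\label{th:alg}
Let $t\in[0,1)$, let $1\le r\le n$ be an integer, and suppose that
\begin{equation}\label{eq:cond}
\gamma^2\ge\frac{3200}{rn}\cdot\frac{(n/r)^{2-2t^*}}{1-t}.
\end{equation}
Then \tcut\ makes fewer than $r$ stretches, and the cutting game lasts at most $5rn$ rounds.
\end{theorem}
(Proof in Appendix, Section \ref{pf:alg}.) The second fraction in \eqref{eq:cond} shows what the temperature does.

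\paragraph{Extreme temperatures} At $t=0$ the fraction is $n/r$, which gives $O(n/\gamma)$ rounds for $n\gamma$ large. At $1-t\approx1/\ln n$, the customary substitute for entropy, it is of order $\ln n$, and nothing is gained over MMW.

\paragraph{Tuned temperature} Choose $t$ so that $2-2t^*=1/\ln(en/r)$, that is, $1/(1-t)=2\ln(en/r)-1$. The fraction is then at most $2e\ln(en/r)$, so \eqref{eq:cond} holds as soon as
\begin{equation}\label{eq:tuned}
\gamma^2\,rn\ge2\cdot10^4\,\ln(en/r).
\end{equation}
With $J\approx rn$ rounds, $\ln n$ has been replaced by $\ln(n^2/J)$.

\section{A matching family of hard instances}\label{sec:lb}

The next statement hides $m$ numbers in a state without disturbing what has already been revealed about it.

\begin{theorem}\label{th:shatter}
Let $\rho\in\Delta_n$, let $\mathcal M$ be a set of at most $k$ symmetric matrices, and let $m\ge1$ satisfy $(k+m)\|\rho\|_\infty^2\le10^{-6}$. There are $U_1,\dots,U_m$, orthogonal to $\mathcal M$ and with $\|U_i\|_\infty\le1$, with the following property. For every $y\in\R^m$ with $\|y\|_\infty\le1/(300\sqrt m)$, some $\rho'\in\Delta_n$ satisfies
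\[
\ip{U_i}{\rho'}=y_i\quad(i\le m),\qquad\rho'-\rho\perp\mathcal M,\qquad\rho'\preceq2\rho .
\]
\end{theorem}
(Proof in Appendix, Section \ref{pf:shatter}.) The two orthogonality conditions have different uses. The one on $\rho'-\rho$ preserves earlier answers. The one on the $U_i$ makes the new matrices invisible to earlier queries, which is needed when the oracle reveals function values. Starting from $I/n$ with $m\approx\eps^{-2}$, the theorem can be applied about $\ln(n\eps)$ times. Together with Theorem \ref{th:alg}, this leads to our main result.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that for all $n\ge2$ and $0<\eps\le10^{-4}$, each of $N_B(n,\eps)$, $N_L(n,\eps)$ and $N_O(n,\eps)$ lies between $c\,T(n,\eps)$ and $C\,T(n,\eps)$, with $T$ given by \eqref{eq:rate}. The same holds for complex Hermitian matrices.
\end{theorem}
(Proof in Appendix, Section \ref{pf:main}.)

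\section{Discussion: oracle complexity and fat-shattering}

Matrices $U_1,\dots,U_m$ with $\|U_i\|_\infty\le1$ are \emph{$\alpha$-shattered} by the trace-norm ball if there are thresholds $s_i$ with the following property: for each $\sigma\in\{\pm1\}^m$, some $X_\sigma$ with $\|X_\sigma\|_1\le1$ has $\sigma_i(\ip{U_i}{X_\sigma}-s_i)\ge\alpha/2$ for all $i$. Let $\mathrm{fat}_\alpha$ be the largest such $m$. For any pair of a domain and a set of subgradients, this dimension gives a lower bound on oracle complexity. Sridharan \cite[Section 10.1.2, Q3]{Sr} asked whether it determines the complexity up to constants; see \cite{BGMM} for recent progress. For deterministic algorithms it does not, even on this standard dual pair.

\begin{corollary}
Let $\eps=n^{-2/3}$ and fix $a>0$. As $n\to\infty$, $\mathrm{fat}_{a\eps}=O(\eps^{-2})$, whereas problem {\rm(\textbf O)} over the trace-norm unit ball of $\Sy^n$ requires $\Omega(\eps^{-2}\ln n)$ queries.
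\end{corollary}
\begin{proof}
In the first construction of Section \ref{pf:lower}, $f$ vanishes at a state, while $f\ge3\eps$ at the output wherever the output lies. So that lower bound also holds over the ball.

Next suppose that $U_1,\dots,U_m$ are $\alpha$-shattered. Testing against $X_\sigma-X_{-\sigma}$ gives $\|\sum_i\sigma_iU_i\|_\infty\ge m\alpha/2$ for every $\sigma$. Bansal, Jiang and Meka \cite{BJM} proved that any $m$ symmetric matrices of operator norm at most $1$ and rank at most $m/\log^3m$ have a signed sum of operator norm $O(\sqrt m)$. Thus either $n>m/\log^3m$ or $m=O(\alpha^{-2})$. It follows that $\mathrm{fat}_\alpha=O(\alpha^{-2}+n\log^3n)$.
\end{proof}

The logarithm in this range therefore comes from adaptivity: the matrices of each phase must depend on the outcome of the earlier ones.

\section{Conclusion}

The number of rounds needed to locate a density matrix is governed by the product $n\eps$, and so is the temperature at which we attain it. Two questions remain. First, \tcut\ is defined through exact log-concave integrals and convex programs, and we have not analyzed the running time of an approximate implementation. Second, our lower bound for optimization uses a resisting oracle, so it does not cover randomized algorithms.

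\newpage
\appendix
\renewcommand\thesection{\Roman{section}}
\begin{center}\Huge Appendix\end{center}

\section{A short primer on the tools we cite}

\begin{itemize}
\item[(F1)] \cite{Pr} Marginals of log-concave functions are log-concave. Hence, if $h(x,Y)\ge0$ is finite and jointly convex and $\mu$ is a log-concave measure, then $x\mapsto-\ln\int e^{-h(x,Y)}\mu(dY)$ is convex.
\item[(F2)] \cite{BCL} For $1<p\le2$, the function $\|\cdot\|_p^2/2$ is $(p-1)$-strongly convex with respect to the Schatten norm $\|\cdot\|_p$.
\item[(F3)] A convex quadratic polynomial $c+\ip M\Theta+\ip\Theta{\Sigma\Theta}/2$ is the log-Laplace transform of the measure $e^c\,\mathcal N(M,\Sigma)$, and adding polynomials convolves the measures. If $y\sim\mathcal N(m,\beta(a-1))$ with $a\ge1$, then $\E e^{-y^2/2\beta}=a^{-1/2}e^{-m^2/(2\beta a)}$. Reweighting the law of $y$ by $e^{-y^2/2\beta}$ and normalizing gives $\mathcal N(m/a,\beta(1-1/a))$.
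\item[(F4)] \cite{Mu} Let $D:=n(n+1)/2=\dim\Sy^n$ and $B:=\frac1{2D}\sum_{i=1}^{n+1}z_iz_i^\top$, for independent standard Gaussian vectors $z_i\in\R^n$. Then $B$ has density proportional to $e^{-D\Tr B}$ on $\{B\succeq0\}$. Also $\E B=I/n$ and $\operatorname{Var}\ip UB=2\|U\|_2^2/(n^2(n+1))$.
\item[(F5)] \cite{DS,FLM} A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2b^2}$. A $p\times q$ standard Gaussian matrix has expected operator norm at most $\sqrt p+\sqrt q$. For $\delta\le1$, every subset of the unit ball of a $k$-dimensional normed space contains a $\delta$-net of at most $(3/\delta)^k$ points.
\end{itemize}

\section{Supplementary material on proofs}

\subsection{Proof of Theorem \ref{th:cut}}\label{pf:cut}

The map $A(\cdot)$ is continuous, because the minimizer is unique and locally bounded. It is integrable, because $R(A(Y))\le G(Y)$. Let $P$ be the probability measure proportional to $e^{-g}\mu$, and put
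\[
\omega(Y):=\ip U{Y+A(Y)-\bar X}/\gamma,\qquad\text{so that }\E_P\,\omega=0 .
\]
For a convex $1$-Lipschitz function $h\ge0$ on $\R$, let $g_h$ be the function \eqref{eq:g} obtained after adding $h(\ip U{X-\bar X}/\gamma)$ to $G(X)$. We claim that, with $\eta:=1/200$,
\begin{equation}\label{eq:sand}
g+h(\omega)-\eta\le g_h\le g+h(\omega).
\end{equation}
The upper bound follows by taking $A=A(Y)$, and it is an equality if $\kappa=0$. For the lower bound with $\kappa>0$, take any $A\succeq0$ and let $x:=\ip U{A-A(Y)}/\gamma$. H\"older's inequality gives $\gamma|x|\le n^{1-t^*}\|A-A(Y)\|_{2-t}$. By (F2) and the assumption on $\gamma$,
\[
R(A)+G(Y+A)\ge g(Y)+\frac{1-t}{2\kappa}\|A-A(Y)\|_{2-t}^2\ge g(Y)+50x^2 .
\]
Since $h(\omega+x)\ge h(\omega)-|x|$ and $50x^2-|x|\ge-\eta$, we obtain \eqref{eq:sand}.

For $a\in\R$, let $h_a(x):=[x-a]_+$ and
\[
F(a):=\E_P\,e^{-[\omega-a]_+},\qquad K(a):=\frac{\int e^{-g_{h_a}}d\mu}{\int e^{-g}d\mu}.
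\]
By \eqref{eq:sand}, $F\le K\le e^\eta F$. The function $g_{h_a}(Y)$ is jointly convex in $(a,Y)$, being a partial minimum of a jointly convex function. So $\ln K$ is concave by (F1).

Let $\xi:=\omega-\tau$, where $\tau$ is an independent exponential variable of mean $1$. Then $\xi$ has mean $-1$ and continuous distribution function $F$, so $F(\xi)$ is uniform on $[0,1]$. By Jensen's inequality,
\[
\ln K(-1)\ge\E\ln K(\xi)\ge\E\ln F(\xi)=-1,
\]
and therefore $F(-1)\ge e^{-1-\eta}$.

Finally, $e^{-[1-x]_+}+e^{-[1+x]_+}\le1+e^{-2}$ for all real $x$. Indeed, the left side equals $2e^{-1}\cosh x$ on $[-1,1]$ and $1+e^{-1-|x|}$ elsewhere. Apply \eqref{eq:sand} to $h(x)=[1-x]_+$. The factor in the theorem is at most
\[
e^\eta\,\E_P\,e^{-[1-\omega]_+}\le e^\eta\big(1+e^{-2}-F(-1)\big)\le e^\eta(1+e^{-2})-e^{-1}<0.774<e^{-1/4}.\qquad\qed
\]

\subsection{Proof of Theorem \ref{th:alg}}\label{pf:alg}

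After $k$ stretches we have $W\succeq I$, $\det W=2^k$ and $\operatorname{rank}(W-I)\le k$.

\subsubsection{The gain of a stretch}

\begin{lemma}\label{lem:stretch}
Each stretch increases $\Psi$ by at least $2n$.
\end{lemma}
\begin{proof}
Let $Z,\Theta,u$ be as in Step 2.1, and let $W',\Phi'$ be the new values of $W,\Phi$. Put $S:=I-\Theta/\lambda$ and
\[
M:=W^{1/2}SW^{1/2}=I/2+W^{1/2}(C_W-\Theta)W^{1/2}/\lambda ,
\]
so that $Mu=u/2$. The matrix $W'^{1/2}SW'^{1/2}$ is similar to $W'S$, hence to $(I+uu^\top)M=M+uu^\top/2$. Its spectrum is that of $M$, with one eigenvalue $1/2$ replaced by $1$. By \eqref{eq:Lambda},
\[
\Lambda_{W'}(\Theta)-\Lambda_W(\Theta)=-8n/4=-2n .
\]
Since $W'\succeq W$, every $H\in\Sy^n$ satisfies $\Tr W'HW'H\ge\Tr WHW'H\ge\Tr WHWH$. So $\Lambda_{W'}-\Lambda_W$ is convex. By (F3), $\mu_{W'}=\mu_W*\nu$ for a measure $\nu$ with $\int e^{\ip\Theta Y}\nu(dY)=e^{-2n}$. As $-\Theta\in\partial\Phi(Z)$, for every $Z'$ we get
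\[
e^{-\Phi'(Z')}=\int e^{-\Phi(Z'+Y)}\nu(dY)\le\exp\big(-\Phi(Z)+\ip\Theta{Z'-Z}-2n\big).
\]
Now $C_{W'}\succeq C_W\succeq\Theta$, and $\ip\Theta Z=\ip{C_W}Z$ by \eqref{eq:kkt}. So for $Z'\succeq0$,
\[
\ip{C_{W'}}{Z'}+\Phi'(Z')\ge\Phi(Z)+\ip\Theta Z+\ip{C_{W'}-\Theta}{Z'}+2n\ge\Psi+2n.\qedhere
\]
\end{proof}

\subsubsection{An upper bound on the potential}

\begin{lemma}\label{lem:upper}
Suppose that $k\le r$ stretches and $J$ rounds have taken place, and that some $\rho\in\Delta_n$ is consistent with these rounds. Then $\Psi\le rn+0.6\,nk+J/20$.
\end{lemma}
\begin{proof}
Taking $Z=\rho$ gives $\Psi\le\lambda+\Phi(\rho)$. Work in a basis where $W=\diag(w_i)$. Expanding \eqref{eq:Lambda},
\[
\Lambda_W(\Theta)=8n\sum_i(w_i-1)^2-\frac{16n}\lambda\sum_iw_i(w_i-1)\Theta_{ii}+\frac\beta2\sum_{i,l}(w_iw_l-1)\Theta_{il}^2 .
\]
Use the orthonormal coordinates $Y_{ii}$ and $\sqrt2\,Y_{il}$ for $i<l$. Then $\mu_W$ is $\exp(8n\sum_i(w_i-1)^2)$ times a product of Gaussians. Coordinate $(i,l)$ has variance $\beta(w_iw_l-1)$. Its mean is $m_i:=-(16n/\lambda)w_i(w_i-1)$ if $i=l$, and $0$ otherwise. Since $m_i^2/(2\beta w_i^2)=8n(w_i-1)^2$, (F3) gives
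\[
\int e^{-\|Y\|_2^2/2\beta}\mu_W(dY)=\prod_{i\le l}(w_iw_l)^{-1/2}=2^{-k(n+1)/2}\ge e^{-0.6nk}.
\]
Let $\pi$ be the probability measure proportional to $e^{-\|Y\|_2^2/2\beta}\mu_W$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Phi(\rho)\le0.6\,nk+\E_\pi\big[g(\rho+Y)-\|Y\|_2^2/2\beta\big].
\end{equation}
By (F3), the coordinates are independent under $\pi$, with variances $\beta(1-1/(w_iw_l))$. Their mean is $\E_\pi Y=-A_0$, where $A_0:=(16n/\lambda)(I-W^{-1})\succeq0$. As $A_0$ has rank at most $r$, we have $\|A_0\|_{2-t}^2\le r^{2t^*-1}\|A_0\|_2^2$. Hence
\[
R(A_0)\le\|A_0\|_2^2/2\beta\le\E_\pi\|Y\|_2^2/2\beta .
\]
Choosing $A=A_0$ in \eqref{eq:g} therefore bounds the expectation in \eqref{eq:jensen} by $\sum_{j\le J}\E_\pi\ell_j(\rho+Y+A_0)$.

By consistency, $\ell_j(\rho+Y+A_0)\le[-\ip{U_j}{Y+A_0}]_+/\gamma$. The variable $\ip{U_j}{Y+A_0}$ is centered. Only entries in at most $k$ rows and $k$ columns of $Y$ are random, and each row of $U_j$ has Euclidean norm at most $1$. So its variance is at most $2k\beta\le32/(rn)$. The positive part of a centered variable has mean at most half its standard deviation. Since \eqref{eq:cond} implies $\gamma^2\ge3200/(rn)$, each term of the sum is at most $1/20$.
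\end{proof}

\subsubsection{Counting rounds}

We have $\kappa n^{2-2t^*}=(16/(rn))\,(n/r)^{2-2t^*}$, so \eqref{eq:cond} implies the assumption of Theorem \ref{th:cut}. Initially $\Psi=0$. Adding a loss never decreases $\Psi$, and just before a loss is added we have $\Psi=\Phi(0)$. If $0$ is still a minimizer afterwards, then $\Psi$ has grown by at least $1/4$, by Theorem \ref{th:cut}. Otherwise a stretch follows at once, and we assign $1/4$ of its gain to the round. By Lemma \ref{lem:stretch}, after every stretch and at every exit from Step 2.1,
\[
\Psi\ge J/4+(2n-1/4)k .
\]
At such a moment, if $k\le r$ and a consistent state exists, Lemma \ref{lem:upper} yields
\[
J/5+(1.4\,n-1/4)\,k\le rn .
\]
Since $1.4\,n-1/4>n$, the count $k$ never reaches $r$. So Step 2.1 always terminates, and $J\le5rn$.\qed

\subsection{Proof of Theorem \ref{th:shatter}}\label{pf:shatter}

We first treat a flat block. The argument is the usual one for Euclidean sections \cite{FLM}, carried out modulo a given subspace.

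\begin{lemma}\label{lem:flat}
Let $\mathcal F\subseteq\Sy^d$ be a subspace of codimension $q$, and let $m\ge1$ satisfy $q+m\le10^{-4}d^2$. There are $A_1,\dots,A_m\in\mathcal F$ with $\|A_i\|_\infty\le1$ such that, whenever $y\in\R^m$ and $\|y\|_2\le1/140$, some $H\in\mathcal F$ has $\|H\|_\infty\le1$ and $\ip{A_i}H/d=y_i$ for all $i$.
\end{lemma}
\begin{proof}
Note that $d\ge100$. Let $\Gamma$ be a standard Gaussian vector of $\Sy^d$, that is, the symmetric part of a $d\times d$ standard Gaussian matrix. Then $\E\|\Gamma\|_\infty\le2\sqrt d$ and $(\E\|\Gamma\|_2)^2\ge(2/\pi)\dim\Sy^d\ge d^2/\pi$. From $\|\Gamma\|_2^2\le\|\Gamma\|_1\|\Gamma\|_\infty$ and the Cauchy--Schwarz inequality, $\E\|\Gamma\|_1\ge d^{3/2}/7$. By symmetry and the triangle inequality, $\E\|\Gamma+N\|_1\ge\E\|\Gamma\|_1$ for any fixed $N$. The trace norm is $\sqrt d$-Lipschitz, so (F5) gives
\begin{equation}\label{eq:small}
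\Pr\big(\|\Gamma+N\|_1\le d^{3/2}/14\big)\le e^{-d^2/392}.
\end{equation}

Let $\Gamma_1,\dots,\Gamma_m$ be independent copies of $\Gamma$, and put $\Gamma(a):=\sum_ia_i\Gamma_i$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$, and let $\delta:=1/252$. Fix a $\delta$-net of the unit sphere of $\R^m$, and a $5\delta d^{3/2}$-net in trace norm of $\{N\in\mathcal F^\perp:\|N\|_1\le5d^{3/2}\}$. Consider the events:
\begin{enumerate}
\item[(i)] $\|\Pi\Gamma_i\|_\infty\le5\sqrt d$ for all $i$;
\item[(ii)] $\|\Gamma(a)\|_2\le4d\|a\|_2$, and hence $\|\Gamma(a)\|_1\le4d^{3/2}\|a\|_2$, for all $a$;
\item[(iii)] $\|\Gamma(a)+N\|_1>d^{3/2}/14$ for all pairs $(a,N)$ of net points.
\end{enumerate}
Jensen's inequality gives $\E\|\Pi\Gamma\|_\infty\le\E\|\Gamma\|_\infty$. By (F5) and \eqref{eq:small}, the three events fail with probabilities at most $d^2e^{-9d/2}$, $e^{-2d^2}$ and $756^{q+m}e^{-d^2/392}$. These sum to less than $1$, so we can fix an outcome where all three hold.

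We claim that $\|\Gamma(a)+N\|_1\ge d^{3/2}/28$ for every unit vector $a$ and every $N\in\mathcal F^\perp$. A pair violating this has $\|N\|_1\le5d^{3/2}$ by (ii). Moving it to the nets changes the norm by at most $9\delta d^{3/2}=d^{3/2}/28$, which contradicts (iii).

Put $A_i:=\Pi\Gamma_i/(5\sqrt d)$. The set $\{(\ip{A_i}H/d)_{i\le m}:H\in\mathcal F,\ \|H\|_\infty\le1\}$ is compact and convex. By duality, its support function at a unit vector $a$ is
\[
\frac1{5d^{3/2}}\max_{H\in\mathcal F,\,\|H\|_\infty\le1}\ip{\Gamma(a)}H=\frac1{5d^{3/2}}\min_{N\in\mathcal F^\perp}\|\Gamma(a)+N\|_1\ge\frac1{140}.
\]
So the set contains the Euclidean ball of radius $1/140$.
\end{proof}

We now prove the theorem. Choose a basis in which $\rho=\diag(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n$. Let $d:=\lfloor1/(2p_1)\rfloor$, so that $1/(4p_1)\le d\le n/2$, and let $b:=\lfloor n/d\rfloor$. For $A,H\in\Sy^d$ define the $n\times n$ block matrices
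\[
\hat A:=\diag(\underbrace{A,\dots,A}_{b},0),\qquad\check H:=\diag(p_dH,p_{2d}H,\dots,p_{bd}H,0).
\]
If $\|H\|_\infty\le1$, then $-\rho\preceq\check H\preceq\rho$. Also $\ip{\hat A}{\check H}=w\ip AH/d$, where
\[
w:=d\sum_{l\le b}p_{ld}\ge\sum_{i>d}p_i\ge1-dp_1\ge1/2 .
\]
Let $\mathcal F$ be the space of all $A$ such that both $\hat A$ and $\check A$ are orthogonal to $\mathcal M\cup\{\rho,I\}$. Its codimension $q$ is at most $2k+4$, so
\[
q+m\le5(k+m)\le5\cdot10^{-6}/p_1^2\le10^{-4}d^2 .
\]
Take the $A_i$ of Lemma \ref{lem:flat} and put $U_i:=\hat A_i$. Given $y$, we have $\|y/w\|_2\le1/150$. Let $H$ be the matrix that the lemma provides for $y/w$. Then $\rho':=\rho+\check H$ has trace $1$ and satisfies $0\preceq\rho'\preceq2\rho$ and $\rho'-\rho\perp\mathcal M$. Finally, $\ip{U_i}{\rho'}=w\ip{A_i}H/d=y_i$.\qed

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

Changing $\eps$ by a constant factor changes $T(n,\eps)$ by at most a constant factor. We use this without further mention.

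\subsubsection{The length of the cutting game}

\begin{lemma}\label{lem:game}
For every $\gamma\in(0,1]$, some player limits the cutting game to $O(T(n,\gamma))$ rounds.
\end{lemma}
\begin{proof}
\textbf{Case 1: $10^4<n\gamma\le\sqrt n$.} Take $r:=\lceil10^5\ln(n\gamma)/(n\gamma^2)\rceil$. Since $n\gamma^2\le1$, we have $r\le2\cdot10^5\ln(n\gamma)/(n\gamma^2)\le n$. Also $en/r\le(n\gamma)^2$, so \eqref{eq:tuned} holds. Theorem \ref{th:alg} gives $J\le10^6\gamma^{-2}\ln(n\gamma)$.

\textbf{Case 2: $n\gamma>\max\{10^4,\sqrt n\}$.} Here MMW suffices. Propose the state $X_j\propto\exp(\gamma\sum_{i<j}U_i)$. For any state $\rho$, the Golden--Thompson inequality and Hoeffding's lemma give
\[
\gamma\sum_{j\le J}\ip{U_j}\rho\le\ln\Tr\exp\Big(\gamma\sum_{j\le J}U_j\Big)\le\ln n+\gamma\sum_{j\le J}\ip{U_j}{X_j}+J\gamma^2/2 .
\]
If $\rho$ is consistent, then $J\le2\gamma^{-2}\ln n\le4\gamma^{-2}\ln(n\gamma)$.

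\textbf{Case 3: $n\gamma\le10^4$.} Let $\mu$ be the law of $B-I/n$, with $B$ as in (F4). Take $\kappa=0$ and always propose the center of $(\mu,G)$. By Theorem \ref{th:cut}, after $J$ rounds $-\ln\int e^{-G}d\mu\ge J/4$.

Let $\rho$ be consistent, let $\delta:=\min\{1,n\gamma/15\}$, and let $\pi$ be the law of $Y:=\rho+\delta(B-I/n)$. Then $Y+I/n\succeq0$, and
\[
\ln\frac{d\pi}{d\mu}(Y)=D\ln(1/\delta)-D\Tr B+D(\Tr Y+1),
\]
whose mean is $D\ln(e/\delta)$. Each $\ip{U_j}{Y-\rho}$ is centered, with variance at most $2\delta^2/n^2$. So $\E\ell_j(Y)\le\sqrt2\,\delta/(2n\gamma)\le1/20$. By Jensen's inequality, $-\ln\int e^{-G}d\mu\le D\ln(e/\delta)+J/20$. Hence $J\le5D\ln(e/\delta)=O(T(n,\gamma))$.
\end{proof}

\subsubsection{Upper bounds}

At the cost of a factor $2$ in the margin, the player can be made to propose only states. Given a proposal $X_j$, let $\rho_j$ be a nearest state in trace norm. By the minimax theorem, some $V_j$ with $\|V_j\|_\infty\le1$ satisfies $\ip{V_j}{\rho-X_j}\ge\|\rho_j-X_j\|_1$ for all states $\rho$. Propose $\rho_j$, and on receiving $U_j$ pass $(U_j+V_j)/2$ to the original player. If $\ip{U_j}{\rho-\rho_j}\ge2\gamma$, then $\ip{(U_j+V_j)/2}{\rho-X_j}\ge\gamma$. We use this player for the three problems.

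(\textbf B) Answer $\rho_j$ with the negative of the weak hypothesis $U_j$. As long as no convex combination of the $U_j$ is positive definite, the minimax theorem gives a state $\rho$ with $\ip{U_j}\rho\le0$ for all $j$. This state is consistent with margin $\eps$.

(\textbf L) Keep the current proposal until $|b_j-\ip{E_j}{\rho_j}|>2\eps/3$. Then answer with $\operatorname{sign}(b_j-\ip{E_j}{\rho_j})\,E_j$. The hidden state is consistent with margin $\eps/3$, and every mistake triggers an answer.

(\textbf O) Answer $\rho_j$ with the negative of the subgradient at $\rho_j$. Stop when no state is consistent with margin $\eps$, and output the best query. If every query were more than $\eps$ above the minimum, a minimizer would still be consistent.

Each count is therefore $O(T(n,\eps))$.

\subsubsection{Lower bounds}\label{pf:lower}

We prove the bounds for (\textbf L) and (\textbf O) for all $\eps\le1/900$. In (\textbf O) we treat the output as one more query, and we pad a run that stops early with arbitrary queries.

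\paragraph{Case $n\eps\ge3$} Put $\gamma:=3\eps$, $m:=\lfloor(900\eps)^{-2}\rfloor\ge1$ and $L:=\lfloor\log_8(n^2\eps^2)\rfloor\ge1$. Then $\gamma\le1/(300\sqrt m)$ and $Lm=\Omega(T(n,\eps))$. The adversary plays $L$ phases of $m$ rounds, starting from $\rho^1:=I/n$.

At the start of phase $l$, it applies Theorem \ref{th:shatter} to $\rho^l$, with $\mathcal M$ consisting of all earlier queries and all matrices of earlier phases. This gives $U_{l1},\dots,U_{lm}$. During the phase it chooses numbers $y_{li}\in\{\pm\gamma\}$, and it lets $\rho^{l+1}$ be the resulting state. The theorem applies because $k+m\le2Lm$ and $\|\rho^l\|_\infty\le2^{L-1}/n$, so that
\[
(k+m)\|\rho^l\|_\infty^2\le\frac{8^Lm}{4n^2}\le\frac1{4\cdot900^2}<10^{-6}.
\]
The final state $\rho:=\rho^{L+1}$ satisfies $\ip{U_{li}}\rho=y_{li}$ for all $l$ and $i$.

For (\textbf L), present the measurements $(I+U_{li})/2$ in order. The two possible values $(1\pm\gamma)/2$ are $3\eps$ apart. Choose one that is more than $\eps$ from the learner's prediction, and give it as exact feedback. This forces $Lm$ mistakes.

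For (\textbf O), the function will be $f(X):=\max_{l,i}|\ip{U_{li}}X-y_{li}|$. On a query $X$ in phase $l$, pick an index $i$ that maximizes $|\ip{U_{li}}X|$ among those for which $y_{li}$ is still unassigned. Give $y_{li}$ the sign opposite to $\ip{U_{li}}X$ (either sign if this is $0$), so that this piece has value $|\ip{U_{li}}X|+\gamma$ at $X$. Answer with the value and a subgradient of the maximum of the pieces assigned so far.

The unassigned pieces of the phase cannot be larger at $X$. The pieces of later phases equal $\gamma$ at $X$, by orthogonality. So the answer is valid for the final $f$. All $Lm$ queries have $f\ge3\eps$, whereas $f(\rho)=0$. Hence $N_O\ge Lm$.

\paragraph{Case $n\eps\le10^{-3}$} There are $m=\Omega(n^2)$ matrices $U_i$ with $\|U_i\|_\infty\le1$ such that the image of $\Delta_n$ under $y(X):=(\ip{U_i}X)_{i\le m}$ contains $[-1/n,1/n]^m$. If $n\ge1000$, apply Theorem \ref{th:shatter} to $I/n$ with $\mathcal M=\emptyset$ and $m=\lfloor10^{-6}n^2\rfloor$. Otherwise take $m=1$ and $U_1=\diag(1,-1,0,\dots,0)$. What remains is a search in a cube, as in \cite{NY}.

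For (\textbf L), treat the coordinates one after another. Keep an interval $[z-h,z+h]$ for $y_i(\rho)$, starting with $z=0$ and $h=1/n$. While $h\ge8\eps$, present $E:=I/2+(4\eps/h)U_i$. On the two subintervals with centers $z\pm h/2$ and radius $h/12$, the value $\ip E\rho$ is within $\eps/3$ of $b^\pm:=1/2+4\eps z/h\pm2\eps$. Keep a subinterval whose $b^\pm$ is at least $2\eps$ from the prediction, and give that number as feedback. Every round is a mistake, and there are at least $m\log_{12}(1/(8n\eps))=\Omega(T(n,\eps))$ rounds.

For (\textbf O), let $L$ be the largest integer with $16^L<1/(2n\eps)$. Put $a_l:=4^{-l}$, $h_l:=4^{-l}/n$, $c_1:=0$ and $c_{l+1}:=c_l+a_lh_l/3$. Then $0\le c_{l'}-c_l\le a_lh_l/2$ for $l'\ge l$. The function will be
\[
f(X):=\max_{l\le L}\big(c_l+a_l\|y(X)-y^l\|_\infty\big),\qquad y^0:=0,\quad y^l\in y^{l-1}+\{\pm h_l\}^m .
\]
Again there are $L$ phases of $m$ queries. On a query $X$ in phase $l$, pick an unassigned coordinate $i$ that maximizes $|y_i(X)-y^{l-1}_i|$. Place $y^l_i$ on the side of $y_i^{l-1}$ away from $y_i(X)$. Then $s:=\|y(X)-y^l\|_\infty\ge h_l$ is attained at an assigned coordinate, whatever is assigned later.

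For $l'>l$ we have $\|y^{l'}-y^l\|_\infty\le h_l/3$, so piece $l'$ is at most $c_l+a_ls/2+a_ls/3$ at $X$. This is less than piece $l$, so the oracle can answer from the assigned coordinates. Every query has $f\ge c_l+a_lh_l\ge c_L+a_Lh_L/2>c_L+\eps$. At a state $\rho$ with $y(\rho)=y^L$, each piece $l<L$ is at most $c_{l+1}$, so $f(\rho)=c_L$. Hence $N_O\ge Lm=\Omega(T(n,\eps))$.

\paragraph{Case $10^{-3}<n\eps<3$} Here $T(n,\eps)=\Theta(n^2)$. If $n\ge2700$, use the first construction at accuracy $3/n$. Its feedback is exact, so it remains valid at the smaller accuracy $\eps$, and it gives $\Omega(n^2)$. If $n<2700$, then $T(n,\eps)=O(1)$, and at least one query or mistake is needed.

\paragraph{Boosting} A booster with edge $\eps$ solves (\textbf O) at accuracy $3\eps$. Given the subgradient $H_j$ at $\rho_j$, return $U_j:=(H_j-\ip{H_j}{\rho_j}I)/3+\eps I$. This matrix has norm at most $1$ and edge $\eps$. Once a convex combination is positive definite, a minimizer $\rho$ has $\ip{U_j}\rho>0$ for some $j$. Then $f(\rho_j)-f(\rho)\le\ip{H_j}{\rho_j-\rho}<3\eps$. So $N_B(n,\eps)\ge N_O(n,3\eps)$, and $3\eps\le1/900$.

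\subsubsection{Complex matrices}

The lower bounds use real matrices $U$, for which $\Tr UX$ depends only on the real part of a Hermitian $X$. They therefore apply unchanged, with the real parts of the queries placed in $\mathcal M$. For the upper bounds, let
\[
\phi(U):=\begin{pmatrix}\operatorname{Re}U&-\operatorname{Im}U\\\operatorname{Im}U&\operatorname{Re}U\end{pmatrix}\in\Sy^{2n}.
\]
This map preserves positivity, the identity and the operator norm. Its adjoint $\phi^*$ thus sends real states to complex states, and $\phi^*(\phi(\rho)/2)=\rho$. Run the real player in dimension $2n$, propose $\phi^*(\rho_j)$, and pass each answer $U_j$ back as $\phi(U_j)$. A consistent complex state $\rho$ gives the consistent real state $\phi(\rho)/2$. Since $T(2n,\eps)=O(T(n,\eps))$, the three reductions above give the same bounds.\qed

\end{document}
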